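\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{EXISTENCE BY NOISE FOR SCALAR TIME-ADVANCED BSDES ON INFINITE HORIZON}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsf{Keywords: Infinite horizon; Time-advanced BSDE; Adjoint process; L\'evy processes; Oscillation; Small noise.\newline\newline
2020 Mathematics Subject Classification:\newline
Primary 60H10; 34K50\newline
Secondary 60H50; 60G51; 34K11; 93E20}

\begin{abstract}
We ask whether a scalar time-advanced BSDE with a Lipschitz driver has any solution on $[0,\infty)$ when its data do not decay. It may have none, even if the driver is autonomous. Suppose, however, that the driver depends on the Brownian integrand only through its present value, with slope at least $c>0$. We prove that there is then a solution for every initial value and all locally square integrable data, whatever the Lipschitz constant and the advance. When the present Brownian and jump integrands enter linearly, with constant coefficients and a jump coefficient at least $-1$, we determine exactly which noises have this effect. For model equations that have no solution at $c=0$, we find the exact asymptotics, of order $c^{-2}$, of the least exponential growth rate of the second moment of a solution.
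\end{abstract}

\section{Introduction}

The maximum principle for a system with delay leads to an adjoint equation whose drift at time $t$ involves the solution on $[t,t+\delta]$. On infinite horizon such an equation has no terminal time to start from, and it cannot be integrated step by step from time $0$ either.

We study the scalar time-advanced backward stochastic differential equation (BSDE)
\begin{align*}
dp(t)={}&-E\left[F(t,p_t,q(t),r(t,\cdot))\mid\mathcal F_t\right]dt\\
&+q(t)\,dB(t)+\int_{\mathbb R_0}r(t,z)\tilde N(dt,dz),\qquad t\in[0,\infty),\tag{1.1}
\end{align*}
where $p_t(u)=p(t+u)$ for $u\in[0,\delta]$ and $F$ is Lipschitz.

On finite horizon these equations go back to Peng and Yang \cite{PY}; see \cite{OSZ} for jumps. Agram, Haadem, \O ksendal and Proske \cite{AHOP} posed them on infinite horizon. Theorem 5.1 of their preprint assumes that
\[
E\int_0^\infty e^{\lambda t}|F(t,0)|^2dt<\infty
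\]
for every $\lambda$, and its iteration is carried out for large $\lambda$. As far as we know, later existence results also need a decay rate, a discount or a monotonicity constant that dominates the Lipschitz constants. See \cite{AO}, and see \cite{H} for an explicit trade-off between these quantities for backward Volterra equations. In \cite{CY} the anticipation is unbounded, but the equation is imposed on a finite interval only. The deterministic theory also starts from smallness assumptions \cite{DN}.

This leaves a basic question open. \emph{If the data do not decay, does (1.1) have a solution at all?} Without an advance it does: put $q=r=0$ and integrate forward. With an advance the answer depends on the noise. For instance, let $K\delta>1/e$ and consider
\begin{equation}
dp(t)=-\big\{1+K\,E[\,|p(t+\delta)|\mid\mathcal F_t]+c\,q(t)\big\}dt+q(t)\,dB(t).\tag{1.2}
\end{equation}
We show that (1.2) has no locally square integrable solution for $c=0$, and that for every $c\neq0$ it has one with any prescribed $p(0)\in\mathbb R$. Moreover, with the infimum taken over all such solutions,
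\[
\inf_p\ \limsup_{T\to\infty}\frac1T\log E[p(T)^2]\ \sim\ \frac{\log^2(eK\delta)}{2\delta^2c^2}\qquad(c\to0).
\]

Our first existence theorem covers all drivers that are Lipschitz in the sense of Section 2 and uniformly increasing in $q(t)$. It needs no decay of the data and no smallness of the Lipschitz constant or of $\delta$. The second shows that the solution can be found in the same exponentially weighted space as the data, for every $\lambda$ \emph{below} an explicit constant. This is the opposite end of the scale from the earlier theory. The solutions are not unique, and we do not claim that they satisfy a transversality condition. The driver may not depend on future values of $q$, and a counterexample shows that this restriction cannot be dropped.

The mechanism is as follows. The choice $q=\kappa p$ turns $cq$ into a damping term of arbitrary strength. The resulting noise $\kappa p\,dB$ does not increase conditional first moments, and only these enter the estimate of the advanced term. It does increase second moments, and this is the source of the rate $c^{-2}$.

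Regarding $q$ as a control for a forward equation is a familiar idea \cite{Peng}. The use of exponential martingales to move a liability onto rare events resembles asymptotic arbitrage \cite{FS}. Our negative results use ideas from the oscillation theory of delay equations, where the constant $1/e$ is classical \cite{GL}. They also use the reduction of a stochastic delay equation to a random one, as in \cite{AK}.

Section 2 fixes the assumptions. Section 3 contains the two existence theorems and an application to the adjoint equation of \cite{AHOP}. Section 4 gives a necessary and sufficient condition on the noise when it enters the driver linearly. The last section treats small noise.

\section{Formulation of the problem}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$ with the usual conditions. It carries an $(\mathcal F_t)$-Brownian motion $B$ and an independent compensated $(\mathcal F_t)$-Poisson random measure $\tilde N$, with L\'evy measure $\nu$ on $\mathbb R_0=\mathbb R\setminus\{0\}$. We allow $\nu=0$, and the filtration need not be generated by $B$ and $\tilde N$.

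Let $\mathbb H$ be the Hilbert space $\mathbb R\times L^2(\nu)$. For $v=(q,r)\in\mathbb H$ we write
\[
v\,dM=q\,dB+\int_{\mathbb R_0}r(z)\tilde N(dt,dz).
\]
Put $E_t=E[\,\cdot\mid\mathcal F_t]$ and $\|\cdot\|_2=\|\cdot\|_{L^2(P)}$. As functions of $(t,\omega)$, conditional expectations are taken in predictable versions, and relations between them hold $dt\otimes dP$-a.e. A progressively measurable process $h$ belongs to $L^2_{\rm loc}$ if $E\int_0^T|h|^2dt<\infty$ for all $T$. It belongs to $L^2_\lambda$ if $E\int_0^\infty e^{\lambda t}|h|^2dt<\infty$.

Fix $\delta>0$ and a finite positive measure $m$ on $[0,\delta]$, of mass $|m|$. Define
\[
\mathcal Lp(t)=E_t\int p(t+u)\,m(du).
\]
The driver is a measurable map $F:[0,\infty)\times L^1(m)\times\mathbb H\times\Omega\to\mathbb R$, not necessarily adapted. Equation (1.1) becomes
\begin{equation}
dp(t)=-E_tF(t,p_t,v(t))\,dt+v(t)\,dM(t),\qquad t\geq0.\tag{2.1}
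\end{equation}
We make the following assumptions.

\medskip
$(A_1)$ There is a constant $C$ such that
\[
|F(t,\varphi,v)-F(t,\varphi',v')|\leq\int|\varphi-\varphi'|\,dm+C|v-v'|.
\]

$(A_2)$ The process $f(t)=E_t|F(t,0,0)|$ belongs to $L^2_{\rm loc}$.

\medskip
$(A_3)$ There are $k\in\mathbb H$ and a closed convex cone $\mathcal K\subset\mathbb H$ such that
\[
F(t,\varphi,v+w)-F(t,\varphi,v)\geq\langle k,w\rangle\qquad\text{for all }w\in\mathcal K,
\]
and $\langle k,\cdot\rangle$ is unbounded above on $\mathcal K_+=\{(\kappa,\theta)\in\mathcal K:\theta>-1\}$.

\medskip
The main case of $(A_3)$ is $\mathcal K=[0,\infty)\times\{0\}$ and $k=(c,0)$ with $c>0$:

\medskip
$(A_3^c)$ $F(t,\varphi,q+\kappa,r)-F(t,\varphi,q,r)\geq c\kappa$ for all $\kappa\geq0$.

\medskip
A uniformly decreasing driver is reduced to this case by changing the signs of $B$ and $q$. The Lipschitz constant in $p$ is part of $m$, and atoms of $m$ account for arguments such as $p(t)$ and $p(t+\delta)$. We measure the segment $p_t$ in an $L^1$ norm, where \cite{AHOP} uses an $L^2$ norm. This is somewhat more restrictive, but it covers adjoint equations with bounded coefficients.

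A \emph{solution} is a c\`adl\`ag adapted $p\in L^2_{\rm loc}$ with $\|p(0)\|_2<\infty$, together with a predictable $v\in L^2_{\rm loc}$, such that (2.1) holds on every finite interval. Nothing is required at infinity. Under $(A_1)$ and $(A_2)$, every solution satisfies $E\sup_{t\leq T}p(t)^2<\infty$ for all $T$.

Finally, put
\begin{equation}
\Delta(\beta)=\beta+\int e^{-\beta u}m(du),\qquad b_*=\inf_{\beta\in\mathbb R}\Delta(\beta).\tag{2.2}
\end{equation}
Thus $\Delta$ is the characteristic function of the delay equation $y'(t)=-\int y(t-u)m(du)$. If $b_*>0$, then $m((0,\delta])>0$, so $\Delta\to\infty$ at both ends of the real line. The infimum is then attained at a point $\beta_*$, and
\begin{equation}
\int ue^{-\beta_*u}m(du)=1,\qquad\int e^{-\beta_*u}m(du)=b_*-\beta_*.\tag{2.3}
\end{equation}
If $m$ is a point mass $K$ at $\delta$, then $b_*=\delta^{-1}\log(eK\delta)$.

\section{A sufficient condition for existence}

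We first reduce (2.1) to a linear inequality, and then solve that inequality by superposition.

\subsection{Barriers for time-advanced BSDEs}

Assume $(A_1)$--$(A_3)$ in this subsection. A \emph{barrier} is a positive process $\bar p$, with paths bounded away from zero on compact intervals, such that
\[
d\bar p=\bar\pi\,dt+\bar v\,dM,\qquad\bar p(0)=1,
\]
where $\bar\pi,\bar v\in L^2_{\rm loc}$ are predictable, $\bar v$ takes values in $\mathcal K$, and for some constant $\Lambda>1$
\begin{equation}
D:=\bar\pi+\langle k,\bar v\rangle\ \geq\ \Lambda\,\mathcal L\bar p+f.\tag{3.1}
\end{equation}

\begin{lemma}\label{barrier}
If $\bar p$ is a barrier and $x\in\mathbb R$, then (2.1) has a solution $(p,v)=(U\bar p,U\bar v)$, where $U$ is continuous and adapted, $U(0)=x$ and $|U|\leq R:=\max(1,|x|)$.
\end{lemma}

\begin{proof}
The set $\mathcal U$ of continuous adapted processes bounded by $R$ is complete for the norm $\|U\|=\operatorname{ess\,sup}\sup_t|U(t)|$. For $U\in\mathcal U$ put
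\[
\Psi_U(t,y)=y\bar\pi(t)+E_tF\big(t,(U\bar p)_t,y\bar v(t)\big).
\]
We define this for rational $y$ and extend it by continuity. By $(A_1)$ it is Lipschitz in $y$ with constant $|\bar\pi|+C|\bar v|$, and a continuous adapted process may be substituted for $y$. By $(A_1)$, $(A_3)$ and (3.1), for $U,V\in\mathcal U$ and outside a $dt\otimes dP$-null set,
\begin{align*}
\Psi_U(t,y_1)-\Psi_U(t,y_2)&\geq D(t)(y_1-y_2)\qquad(y_1\geq y_2),\tag{3.2}\\
|\Psi_U(t,0)|&\leq R\,\mathcal L\bar p(t)+f(t)\leq R\,D(t),\tag{3.3}\\
|\Psi_U(t,y)-\Psi_V(t,y)|&\leq\|U-V\|\,\mathcal L\bar p(t)\leq\Lambda^{-1}\|U-V\|\,D(t).\tag{3.4}
\end{align*}

For almost every $\omega$, the ordinary differential equation
\[
\bar p(t)y'(t)=-\Psi_U(t,y(t)),\qquad y(0)=x,
\]
has a locally integrable Lipschitz constant and free term. Picard iteration gives a unique global solution $y_U$, which is adapted.

By (3.2) and (3.3), $y_U'\leq0$ a.e.\ on $\{y_U>R\}$ and $y_U'\geq0$ a.e.\ on $\{y_U<-R\}$. Hence $y_U\in\mathcal U$. By (3.2) and (3.4), $(y_U-y_V)'\leq0$ a.e.\ on $\{y_U-y_V>\Lambda^{-1}\|U-V\|\}$. Exchanging $U$ and $V$, we obtain
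\[
\|y_U-y_V\|\leq\Lambda^{-1}\|U-V\|.
\]
Let $U$ be the fixed point of this contraction. It is absolutely continuous, so
\[
d(U\bar p)=\{U\bar\pi-\Psi_U(t,U)\}dt+U\bar v\,dM=-E_tF\big(t,(U\bar p)_t,U\bar v\big)dt+U\bar v\,dM,
\]
which is (2.1).
\end{proof}

\medskip
We build a barrier from one process for each starting time $s\geq0$. Let $\ell\geq0$ be a constant. Let $w^s(t)$, $t>s$, be predictable $\mathcal K_+$-valued processes that depend measurably on $s$ and are bounded uniformly for $s$ in compact sets. Define $\Gamma^s$ by
\begin{equation}
d\Gamma^s(t)=\Gamma^s(t-)\big\{(\ell-\langle k,w^s(t)\rangle)\,dt+w^s(t)\,dM(t)\big\},\qquad\Gamma^s(s)=1.\tag{3.5}
\end{equation}
The relative jumps exceed $-1$, so $\Gamma^s$ is positive and bounded away from zero on compact intervals. Also $E_s[\Gamma^s(t)^2]$ is bounded for $s\leq t\leq T$. If $\langle k,w^s\rangle\geq\ell+\beta$ on $(t,t+u]$ for a constant $\beta$, the supermartingale property gives
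\begin{equation}
E_t\Gamma^s(t+u)\leq e^{-\beta u}\,\Gamma^s(t).\tag{3.6}
\end{equation}

\begin{lemma}\label{super}
Let $\Lambda>1$. Let $a$ be a positive continuous function with $\|f\|_a^2:=E\int_0^\infty af^2dt<\infty$, and put
\[
\eta(s)=1+2\delta\Lambda^2|m|^2\max_{(s-\delta)^+\leq t\leq s}\frac{a(t)}{a(s)}.
\]
Suppose that, for every $s\geq0$,

(i) $\Lambda\,\mathcal L\Gamma^s(t)\leq\ell\,\Gamma^s(t)$ for $t\geq s$;

(ii) $\langle k,w^s(t)\rangle\geq\ell+\eta(s)$ for $s<t\leq s+\delta$.

\noindent Then a barrier exists. Suppose in addition that $a(t)=e^{\lambda t}$, that the $w^s$ have a common bound, and that

(iii) $E_s[\Gamma^s(t)^2]\leq C'e^{-\lambda'(t-s)}$ for all $t\geq s$, with constants $C'$ and $\lambda'>\lambda$.

\noindent Then the barrier satisfies $\bar p,\bar v\in L^2_\lambda$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} A process started at time $s$ already contributes to the advanced term during $[s-\delta,s]$. We enlarge $f$ to allow for this. Put
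\[
\mathcal Th(t)=E_t\int m(du)\int_t^{t+u}h(s)e^{-\eta(s)(t+u-s)}ds.
\]
The Jensen and Cauchy--Schwarz inequalities give
\[
E[\mathcal Th(t)^2]\leq\delta|m|\int m(du)\int_t^{t+u}E[h(s)^2]\,e^{-2\eta(s)(t+u-s)}ds.
\]
Multiply by $a(t)$ and integrate first in $t\in[(s-u)^+,s]$. The exponential contributes at most $1/(2\eta(s))$, so the definition of $\eta$ yields $\|\Lambda\mathcal Th\|_a\leq\frac12\|h\|_a$. Therefore $h=\sum_{n\geq0}(\Lambda\mathcal T)^nf$ is a nonnegative predictable process with
\begin{equation}
h=f+\Lambda\mathcal Th,\qquad\|h\|_a\leq2\|f\|_a.\tag{3.7}
\end{equation}

\textbf{Step 2.} Define
\[
\bar p(t)=\Gamma^0(t)+\int_0^th(s)\Gamma^s(t)\,ds\ \geq\ \Gamma^0(t).
\]
For $s\leq t\leq T$ we have $\|h(s)\Gamma^s(t)\|_2\leq C_T\|h(s)\|_2$, and $h\in L^2_{\rm loc}$. The stochastic Fubini theorem therefore applies to (3.5). It gives $d\bar p=\bar\pi\,dt+\bar v\,dM$ with $\bar\pi,\bar v\in L^2_{\rm loc}$ and
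\[
\bar v(t)=\Gamma^0(t-)w^0(t)+\int_0^th(s)\Gamma^s(t-)w^s(t)\,ds,\qquad\bar\pi+\langle k,\bar v\rangle=h+\ell\bar p.
\]
Here $\bar v\in\mathcal K$, because $\mathcal K$ is a closed convex cone.

To estimate $E_t\bar p(t+u)$, split the integral over $s$ at $t$. For $\Gamma^0$ and for $s\leq t$, use (i). For $t<s\leq t+u$, condition first on $\mathcal F_s$ and use (ii) and (3.6). We get
\[
\Lambda\,\mathcal L\bar p\leq\ell\bar p+\Lambda\mathcal Th=\ell\bar p+h-f,
\]
which is (3.1).

\textbf{Step 3.} Under the additional assumptions, Minkowski's inequality bounds $\|\bar p(t)\|_2+\|\bar v(t)\|_2$ by a constant times
\[
e^{-\lambda't/2}+\int_0^te^{-\lambda'(t-s)/2}\|h(s)\|_2\,ds.
\]
Multiply by $e^{\lambda t/2}$. Since $\lambda<\lambda'$, Young's convolution inequality and (3.7) show that $\bar p,\bar v\in L^2_\lambda$.
\end{proof}

\subsection{A first existence theorem}

\begin{theorem}[Data of arbitrary growth]\label{first}
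Assume $(A_1)$--$(A_3)$. For every $x\in\mathbb R$, equation (2.1) has a solution with $p(0)=x$. Under $(A_3^c)$ it can be chosen with $r=0$.
\end{theorem}

\begin{proof}
By $(A_2)$ there is a positive continuous $a$ with $\|f\|_a<\infty$. Take $\Lambda=2$ and $\ell=2|m|$. By $(A_3)$ we can choose $w_n\in\mathcal K_+$ with
\[
\langle k,w_n\rangle\geq\ell+\max_{[n,n+1]}\eta,\qquad n=0,1,\dots
\]
Put $w^s\equiv w_n$ for $s\in[n,n+1)$. Condition (ii) of Lemma \ref{super} holds by construction, and (i) follows from (3.6) with $\beta=0$. So a barrier exists, and Lemma \ref{barrier} gives the solution. Under $(A_3^c)$, every element of $\mathcal K$ has jump component zero.
\end{proof}

\medskip
Since we may take $r=0$, a driver satisfying $(A_3^c)$ could also be allowed to depend on future values of $r$.

\subsection{A second existence theorem}

Put
\begin{equation}
\lambda_0=\sup\big\{2\beta-|w|^2:\ \beta\in\mathbb R,\ w\in\mathcal K_+,\ \langle k,w\rangle>\Delta(\beta)\big\}.\tag{3.8}
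\end{equation}
Assumption $(A_3)$ ensures that $\lambda_0>-\infty$. Under $(A_3^c)$,
\[
\lambda_0=\sup_{\beta\in\mathbb R}\big\{2\beta-c^{-2}(\Delta(\beta)^+)^2\big\}.
\]

\begin{theorem}[Data of exponential growth]\label{second}
Assume $(A_1)$--$(A_3)$, and let $f\in L^2_\lambda$ with $\lambda<\lambda_0$. For every $x\in\mathbb R$, equation (2.1) has a solution with $p(0)=x$ and
\[
E\int_0^\infty e^{\lambda t}\Big\{p(t)^2+q(t)^2+\int_{\mathbb R_0}r(t,z)^2\nu(dz)\Big\}dt<\infty.
\]
\end{theorem}

\begin{proof}
Choose $\beta$ and $w$ as in (3.8) with $\lambda':=2\beta-|w|^2>\lambda$. Put $\ell=\langle k,w\rangle-\beta$. Then $\ell>\int e^{-\beta u}m(du)$, so there is $\Lambda>1$ with $\Lambda\int e^{-\beta u}m(du)\leq\ell$.

For $a(t)=e^{\lambda t}$ the function $\eta$ is bounded. Choose $w'\in\mathcal K_+$ with $\langle k,w'\rangle\geq\ell+\max(\beta,\sup\eta)$. Let $w^s=w'$ on $(s,s+\delta]$ and $w^s=w$ afterwards.

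Condition (ii) of Lemma \ref{super} is clear. Since $\langle k,w^s\rangle\geq\ell+\beta$ everywhere, (3.6) gives (i). By It\^o's formula,
\[
E_s[\Gamma^s(t)^2]=E_s[\Gamma^s(s+\delta)^2]\,e^{(|w|^2-2\beta)(t-s-\delta)},\qquad t\geq s+\delta,
\]
which gives (iii). Now apply Lemma \ref{barrier}.
\end{proof}

\begin{example}[The adjoint equation without discounting]\upshape
In the control problem of \cite{AHOP}, the coefficients depend on the state $x$, the delayed state $y$, a moving average $a$ with kernel $e^{-\rho u}$, and the control. Call the drift $\mu$, the diffusion coefficient $\sigma$ and the profit rate $g$. Assume that $\sigma$ does not depend on $(y,a)$. Fix a control and evaluate all partial derivatives along its trajectory. For $r=0$, the adjoint equation \cite[(3.3)--(3.4)]{AHOP} has the driver
\begin{align*}
F(t,\varphi,q)={}&\sigma_x(t)q+g_x(t)+\mu_x(t)\varphi(0)+g_y(t+\delta)+\mu_y(t+\delta)\varphi(\delta)\\
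&+\int_0^\delta e^{-\rho u}\{g_a(t+u)+\mu_a(t+u)\varphi(u)\}\,du.
\end{align*}
Suppose that $\mu_x,\mu_y,\mu_a,\sigma_x$ are bounded, that $|\sigma_x|\geq c>0$, and that $g_x,g_y,g_a\in L^2_{\rm loc}$. Replace $B$ by the Brownian motion $\int\operatorname{sgn}\sigma_x\,dB$ and $q$ by $q\operatorname{sgn}\sigma_x$. Then $(A_1)$, $(A_2)$ and $(A_3^c)$ hold. By Theorem \ref{first}, the adjoint equation has a solution for every $p(0)\in\mathbb R$, with no discounting of the profit and no stability assumption on the state.
\end{example}

\section{A necessary condition for existence}

Let $k=(c,\gamma)\in\mathbb H$ with $\gamma\geq-1$. Our negative results concern the model equation
\begin{equation}
dp(t)=-\big\{1+\mathcal L|p|(t)+\langle k,v(t)\rangle\big\}dt+v(t)\,dM(t),\tag{4.1}
\end{equation}
whose driver satisfies $(A_1)$ and $(A_2)$. Let $Z$ be the nonnegative martingale given by $dZ(t)=Z(t-)\,k\,dM(t)$ and $Z(0)=1$. It is square integrable on finite intervals.

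\begin{lemma}\label{test}
Let $(p,v)$ solve (4.1), and let $T_0\geq\max(\delta,1+E[p(0)])$. Let $y$ be adapted and absolutely continuous, with $0\leq y\leq1$ and $y=1$ on $[0,T_0]$. Put $X=Zy$, and suppose that
\begin{equation}
Z(t)|y'(t)|\leq\int X(t-u)\,m(du)\qquad\text{for a.e. }t>T_0.\tag{4.2}
\end{equation}
Then $\|X(T)\|_2\,\|p(T)\|_2\geq1$ for all $T\geq T_0$.
\end{lemma}

\begin{proof}
We have $dX=Zy'\,dt+X(t-)\,k\,dM$. The drifts and martingale integrands of $X$ and $p$ lie in $L^2_{\rm loc}$, so we may take expectations in the product rule. The covariation cancels the term $\langle k,v\rangle$, and we obtain
\[
E[X(T)p(T)]=E[p(0)]+E\int_0^T\{pZy'-X\mathcal L|p|-X\}\,dt.
\]
By (4.2) and a shift of the time variable,
\begin{equation}
E\int_0^TpZy'\,dt\leq E\int_0^TX(t)\int|p(t+u)|\,m(du)\,dt=E\int_0^TX\mathcal L|p|\,dt.\tag{4.3}
\end{equation}
Also $X\geq0$, and $E[X(t)]=1$ on $[0,T_0]$. Hence $E[X(T)p(T)]\leq E[p(0)]-T_0\leq-1$. The Cauchy--Schwarz inequality finishes the proof.
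\end{proof}

\medskip
We shall let $y$ decrease rapidly. Fix $T_0\geq\delta$. For a continuous function $\xi$ on $[0,\infty)$, let $y^\xi$ be the function that equals $1$ on $[0,T_0]$, then solves
\begin{equation}
y'(t)=-\int e^{\xi(t-u)-\xi(t)}\,y(t-u)\,m(du)\tag{4.4}
\end{equation}
up to its first zero, and vanishes from then on. It is nonincreasing, and $y^\xi(t)$ depends only on $\xi|_{[0,t]}$.

\begin{lemma}\label{decay}
Assume $b_*>0$. For $t\geq T_0$,
\begin{equation}
y^\xi(t)\leq y^\xi(t-\delta)\exp\Big(\max_{0\leq s\leq\delta}\{\xi(t-s)-\xi(T_0-s)\}-b_*(t-T_0)\Big).\tag{4.5}
\end{equation}
If $\xi(t)=\alpha t$ with $0\leq\alpha<b_*$, then $y^\xi$ vanishes after a finite time.
\end{lemma}

\begin{proof}
Write $y=y^\xi$. It suffices to prove (4.5) while $y>0$. Put $Y=\log y$, $\zeta=\xi+Y$ and $m_*(du)=e^{-\beta_*u}m(du)$. By (2.3), $\psi(s)=m_*([s,\delta])$ is a probability density on $[0,\delta]$. Let
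\[
I(t)=\int m_*(du)\int_{t-u}^t\zeta(s)\,ds=\int_0^\delta\psi(s)\zeta(t-s)\,ds.
\]
From (4.4), the inequality $e^z\geq1+z$ and (2.3), we get
\[
-Y'(t)=\int e^{\beta_*u+\zeta(t-u)-\zeta(t)}\,m_*(du)\geq b_*-I'(t).
\]
Thus $Y(t)\leq I(t)-I(T_0)-b_*(t-T_0)$. Since $Y$ is nonincreasing and vanishes on $[0,T_0]$, this implies (4.5).

Now let $\xi(t)=\alpha t$, and suppose that $y$ never vanishes. By (4.5), $y(t)/y(t-\delta)\to0$. Choose $\varepsilon>0$ with $m([2\varepsilon,\delta])>0$. Integrating (4.4) over $[t,t+\varepsilon]$ gives, for $t\geq T_0$,
\[
y(t)\geq y(t)-y(t+\varepsilon)\geq\varepsilon e^{-\alpha\delta}\,m([2\varepsilon,\delta])\,y(t-\varepsilon).
\]
Iterating $\lceil\delta/\varepsilon\rceil$ times, we see that $y(t)/y(t-\delta)$ stays away from zero. This is a contradiction.
\end{proof}

\begin{theorem}[Which noises give existence]\label{iff}
Let $k=(c,\gamma)\in\mathbb H$ with $\gamma\geq-1$. Statements (i) and (ii) below are equivalent.

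(i) For every finite measure $m$ on $[0,\delta]$ and every driver of the form
\[
F(t,\varphi,q,r)=G(t,\varphi)+cq+\int_{\mathbb R_0}\gamma(z)r(z)\,\nu(dz)
\]
that satisfies $(A_1)$ and $(A_2)$, equation (2.1) has a solution.

(ii) Either $c\neq0$, or $\nu(\gamma>0)>0$, or $\int|\gamma|\,d\nu=\infty$.

\noindent If (ii) fails, then (4.1) has no solution whenever $b_*>\int|\gamma|\,d\nu$.
\end{theorem}

\begin{proof}
Assume (ii). We check $(A_3)$ with $\mathcal K=\mathbb H$. If $c\neq0$, take $w_n=(nc,0)$. If $\nu(\gamma>0)>0$, take $w_n=(0,n\gamma^+)$. In the remaining case $\int\gamma^-d\nu=\infty$, and we take $w_n=(0,-\frac12\mathbf 1_{\{\gamma<-1/n\}})$, which lies in $\mathbb H$ by Chebyshev's inequality. In each case $w_n\in\mathcal K_+$ and $\langle k,w_n\rangle\to\infty$. Theorem \ref{first} gives (i).

Assume that (ii) fails. Then $c=0$, $-1\leq\gamma\leq0$ and $\alpha:=\int|\gamma|\,d\nu<\infty$. The process $e^{-\alpha t}Z(t)$ is the product of the factors $1+\gamma(z)$ over the jumps up to time $t$, so it is nonincreasing.

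Let $b_*>\alpha$, and suppose that $(p,v)$ solves (4.1). Choose $T_0$ as in Lemma \ref{test}, and take $y=y^\xi$ with $\xi(t)=\alpha t$. Since $e^{-\alpha u}Z(t)\leq Z(t-u)$, condition (4.2) holds. By Lemma \ref{decay}, $X(T)=0$ for large $T$, which contradicts Lemma \ref{test}. Finally, $b_*>\alpha$ when $m$ is a large point mass at $\delta$, so (i) fails.
\end{proof}

\medskip
Condition (ii) fails exactly when the L\'evy process $\int k\,dM$ is a linear drift minus a subordinator. In particular, a single Poisson process guarantees existence if its coefficient is positive, however small, but not if the coefficient lies in $[-1,0]$.

\begin{example}[An advance in $q$ can destroy existence]\upshape
Let $b_*>0$ and $c>0$. The driver of
\[
dp(t)=-\big\{1+\mathcal L|p|(t)+c\,q(t)+c\,E_t|q(t+\delta)|\big\}dt+v(t)\,dM(t)
\]
is Lipschitz and uniformly increasing in $q(t)$, yet there is no solution. Suppose there were one. Take $y=y^\xi$ with $\xi=0$, and take $T$ with $y(T)=0$. Apply the product rule to $yp$ and use (4.3) with $Z$ replaced by $1$. Since $y$ is nonincreasing,
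\begin{align*}
0&\leq E[p(0)]-T_0+c\int_0^Ty(t)\big(E|q(t)|-E|q(t+\delta)|\big)dt\\
&\leq E[p(0)]-T_0+c\int_0^\delta E|q(t)|\,dt.
\end{align*}
This is false for large $T_0$.
\end{example}

\section{Growth of the solutions for small noise}

Let $b_*>0$ and $k=(c,0)$. Equation (4.1) then has solutions for every $c>0$ and none for $c=0$. To see how the solutions disappear, define
\[
\chi(c)=\inf_p\ \limsup_{T\to\infty}\frac1T\log E[p(T)^2],
\]
the infimum being over all solutions of (4.1). Theorem \ref{second} leads to an upper bound of order $b_*^2/c^2$. This is too large by a factor of two, because the second moment of an exponential martingale is carried by paths that contribute little to its mean. We remove that factor by stopping the martingale.

\begin{theorem}[Exact growth rate]\label{small}
Assume $b_*>0$, and let $0<\varepsilon<1$. There is $c_0>0$, depending only on $\delta$, $m$ and $\varepsilon$, such that the following hold for $0<c<c_0$.

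(a) Let $F$ satisfy $(A_1)$, $(A_2)$ and $(A_3^c)$, and let $f\in L^2_\lambda$ with $\lambda\leq-(1+\varepsilon)b_*^2/(2c^2)$. Then for every $x\in\mathbb R$, equation (2.1) has a solution with $p(0)=x$ and $p,v\in L^2_\lambda$.

(b) Every solution of (4.1) with $k=(c,0)$ satisfies
\[
\liminf_{T\to\infty}\frac1T\log E[p(T)^2]\geq(1-\varepsilon)\frac{b_*^2}{2c^2}.
\]
Consequently $c^2\chi(c)\to b_*^2/2$ as $c\downarrow0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: construction for (a).} Fix $b$ with $b_*<b<b_*\sqrt{1+\varepsilon}$, and put $\ell=b-\beta_*$. By (2.3), $\ell>b_*-\beta_*>0$. Choose $\Lambda>1$ and $\tau>0$ with
\begin{equation}
\Lambda^2e^{b\tau}(b_*-\beta_*)\leq\ell.\tag{5.1}
\end{equation}
These constants do not depend on $c$, $\lambda$ or $F$. Put $\kappa=b/c$.

We apply Lemma \ref{super} with $a(t)=e^{\lambda t}$ and $w^s=(\kappa^s,0)$. On $(s,s+\delta]$, let $\kappa^s$ be the constant $c^{-1}\max(b,\ell+\sup\eta)$. This gives (ii). For $j\geq0$ put $t_j=s+\delta+j\tau$ and
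\[
\sigma_j=t_{j+1}\wedge\inf\big\{t\geq t_j:\ \kappa(B(t)-B(t_j))-\tfrac12\kappa^2(t-t_j)=\tfrac12\kappa^2\tau\big\}.
\]
Let $\kappa^s=\kappa$ on $(t_j,\sigma_j]$ and $\kappa^s=0$ on $(\sigma_j,t_{j+1}]$. If $Z^s$ is the stochastic exponential of $\int_s^\cdot\kappa^sdB$, then
\[
\Gamma^s(t)=Z^s(t)\exp\int_s^t(\ell-c\kappa^s(t'))\,dt'.
\]

For $t\in[t_j,t_{j+1}]$, the ratio $Z^s(t)/Z^s(t_j)$ is at most $e^{\kappa^2\tau/2}$ and has mean one given $\mathcal F_{t_j}$. Its conditional second moment is therefore at most $e^{\kappa^2\tau/2}$. It follows that
\[
E_s[\Gamma^s(t)^2]\leq C'e^{(2\ell+\kappa^2/2)(t-s)}.
\]
For small $c$ we have $2\ell+b^2/(2c^2)<(1+\varepsilon)b_*^2/(2c^2)\leq-\lambda$, so (iii) holds.

\textbf{Step 2: condition (i).} Fix $t\geq s$. Let $Q$ be the probability measure with density $Z^s(t+\delta+\tau)$. By Girsanov's theorem, $W=B-\int_s^\cdot\kappa^sdt'$ is a $Q$-Brownian motion on $[s,t+\delta+\tau]$. If $\sigma_j<t_{j+1}$, the equation defining $\sigma_j$ reads
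\[
W(\sigma_j)-W(t_j)=\tfrac12\kappa\,(t_{j+1}-\sigma_j).
\]
So in all cases $t_{j+1}-\sigma_j\leq2S_j/\kappa$, where $S_j=\max_{[t_j,t_{j+1}]}(W-W(t_j))$.

We have $c\kappa^s\geq b$ except where $\kappa^s=0$. The set of such times in $[t,t+\delta]$ has measure at most
\[
\tau+\frac2\kappa\sum_{j:\ t_j\in[t,t+\delta]}S_j.
\]
The sum has at most $n=\lfloor\delta/\tau\rfloor+1$ terms. Under $Q$ they are independent of each other and of $\mathcal F_t$, and each has the $P$-law of $|B(\tau)|$. Since $2b/\kappa=2c$, Bayes' formula gives, for $u\in[0,\delta]$,
\[
\frac{E_t\Gamma^s(t+u)}{\Gamma^s(t)}=E^Q_t\exp\int_t^{t+u}(\ell-c\kappa^s)\,dt'\leq e^{-\beta_*u}\,e^{b\tau}\big(Ee^{2c|B(\tau)|}\big)^n.
\]
For small $c$ the last factor is at most $\Lambda$. Integrating against $m$ and using (2.3) and (5.1), we obtain (i). Lemmas \ref{super} and \ref{barrier} now prove (a).

\textbf{Step 3: proof of (b).} Let $p$ be a solution, and choose $T_0$ as in Lemma \ref{test}. Here $Z=e^\xi$ with $\xi(t)=cB(t)-c^2t/2$. The process $y=y^\xi$ satisfies (4.2), so $E[p(T)^2]\,E[X(T)^2]\geq1$ for $X=Zy$ and $T\geq T_0$.

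Fix $\vartheta\in(0,\frac12)$, and consider the event
\[
\Omega_T=\Big\{\max_{[0,T]}B+\max_{[0,T_0]}|B|\leq(1-2\vartheta)\,b_*T/c\Big\}.
\]
Since $T_0$ is fixed, the reflection principle gives
\[
\limsup_{T\to\infty}\frac1T\log P(\Omega\setminus\Omega_T)\leq-(1-2\vartheta)^2\frac{b_*^2}{2c^2}.
\]
Let $\vartheta T\geq T_0$. On $\Omega_T$, the exponent in (4.5) is at most $-b_*(\vartheta T-T_0)$ for every $t\in[(1-\vartheta)T,T]$. At least $\vartheta T/\delta$ of the times $T,T-\delta,T-2\delta,\dots$ lie in this interval. Hence
\[
y(T)\leq e_T:=\exp\big(-b_*(\vartheta T-T_0)\,\vartheta T/\delta\big)\qquad\text{on }\Omega_T.
\]
Off $\Omega_T$ we use $y\leq1$ and H\"older's inequality. Since $E[Z(T)^\varrho]=e^{\varrho(\varrho-1)c^2T/2}$, taking $\varrho=2$ and $\varrho=2/\vartheta$ gives
\[
E[X(T)^2]\leq e^{c^2T}e_T^2+e^{2c^2T/\vartheta}\,P(\Omega\setminus\Omega_T)^{1-\vartheta}.
\]
The first term decays faster than every exponential. Therefore
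\[
\liminf_{T\to\infty}\frac1T\log E[p(T)^2]\geq(1-2\vartheta)^3\frac{b_*^2}{2c^2}-\frac{2c^2}{\vartheta}.
\]
The right side does not depend on $p$. Choosing first $\vartheta$ and then $c_0$ small proves (b).

\textbf{Step 4: the limit.} For (4.1) we have $f=1$. By (a) there is a solution with $p,v\in L^2_\lambda$ for $\lambda=-(1+\varepsilon)b_*^2/(2c^2)$. Its drift also lies in $L^2_\lambda$. Since $\lambda<0$, integrating (4.1) over $[0,T]$ shows that $e^{\lambda T}E[p(T)^2]$ is bounded. Thus $\chi(c)\leq-\lambda$. Together with (b), and as $\varepsilon$ is arbitrary, this gives the limit.
\end{proof}

\medskip
When $m$ is a point mass $K>1/(e\delta)$ at $\delta$, Theorems \ref{first}, \ref{iff} and \ref{small} give the three assertions made about (1.2).

\end{document}
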